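# Near-Optimal Marketing Budgets under Organic Adoption: A Parameterized Approximation Scheme for Fractional Incentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some customers adopt a product without being paid, and a campaign should be judged by the adoption it adds to this baseline. We show that baseline adoption changes the complexity of campaign planning. We allow any monotone submodular influence function on $n$ users, any nondecreasing right-continuous response curves, and heterogeneous costs. The benchmark is the best campaign that has size at most $k$ (for example, one that pays at most $k$ users) and multiplies no user's adoption probability by more than $\Lambda$. Within the same budget, our randomized algorithm obtains a $1-\varepsilon$ share of the benchmark's added influence, less an $\eta$ fraction of the network, in time $\exp((k/\varepsilon)^{O(1)}\log^2\Lambda)\,\mathrm{poly}(n,1/\eta)$. Without baseline adoption, no oracle algorithm running in time $T(k)\,\mathrm{poly}(n)$ beats $1-1/e$ by a constant. If all baselines are at least $\beta$ and the benchmark pays at most $k$ users, the time improves to $(k/(\beta\varepsilon))^{O(k)}\,\mathrm{poly}(n,1/\eta)$. The exponent of $1/\beta$ is optimal up to a constant factor in the oracle model. The power $2$ of $\log\Lambda$ is optimal under the randomized Exponential Time Hypothesis.

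## 1. Introduction

Firms that promote a product through a social network rarely start from nothing. Some users would adopt and recommend the product anyway, and incentives raise the chance that others do. Umrawal et al. (2026) build this feature into Budgeted Generalized Fractional Influence Maximization (BGFIM). In their model, user $v$ adopts with probability $a_vx_v+b_v$ when offered incentive $x_v$ at cost $w_vx_v$. They state a $1-1/e$ guarantee for a greedy rule and reuse its output to select a profitable budget. They leave nonlinear responses and changing costs open.

The baseline $b_v$ plays no part in that greedy rule. We show that it is an algorithmic resource. Influence maximization is hard because audiences overlap, and organic adoption limits this overlap. If many users could each reach the audience of a proposed campaign, then some of them would adopt unprompted, and the campaign would add little. An entropy inequality makes this precise for every monotone submodular influence function, with no assumption on the network.

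### 1.1 Contributions

We measure a campaign by its *lift*, the expected fraction of the network that it adds to organic adoption. The guarantees below are randomized and allow an additive error $\eta$ at a cost polynomial in $1/\eta$. The approximation ratios also hold for total influence.

1. **An approximation scheme for general response curves.** Theorem 1 gives ratio $1-\varepsilon$ against all campaigns of size at most $k$ that multiply adoption probabilities by at most $\Lambda$. The running time is a function of $(k,\Lambda,\varepsilon)$ times a fixed polynomial. Curves may be concave, convex, or sigmoid. Baselines may be arbitrarily small, and any number of users may receive small incentives.

2. **Shortlists and reusable dictionaries.** Suppose that all baselines are at least $\beta$ and at most $k$ users are paid. Theorem 2 gives a faster scheme, which searches a shortlist built from individual lifts and prices. Theorem 3 represents lift by a short list of separable scores that stays valid when costs change.

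3. **Lower bounds.** Theorem 4 shows that a factor $\beta^{-\Omega(k)}$ is necessary in the oracle model for small $\beta$. Under the randomized Exponential Time Hypothesis (ETH), the quasi-polynomial dependence on $\Lambda$ is also necessary.

### 1.2 Organization

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 develops the main algorithm. Section 5 treats shortlists, dictionaries, and budget selection. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Conceptual Motivation and Related Literature

Expected influence is monotone and submodular under the independent cascade and linear threshold models (Kempe et al. 2003), and under all submodular threshold models (Mossel and Roch 2010). Fractional incentives were studied by Yang et al. (2016), Chen et al. (2020), and Bhimaraju et al. (2024), and spontaneous adoption by Sun et al. (2020). For maximizing expected spread, the standard guarantee is $1-1/e-\varepsilon$, now attainable for seed selection in nearly linear time (Zhang 2026).

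Without baselines, this ratio is a barrier. Improving it by a constant takes superpolynomially many value queries (Nemhauser and Wolsey 1978) and is NP-hard for coverage functions (Feige 1998). A small number $k$ of seeds does not help. The query bound excludes time $T(k)\,\mathrm{poly}(n)$, and under Gap-ETH even time $T(k)n^{o(k)}$ is insufficient for coverage (Manurangsi 2020).

With baselines, the guarantee in Theorem 1 of Umrawal et al. (2026) needs a correction, because their selection rule ignores organic adopters. Let $u$ and $u'$ each activate the same $N+1$ followers with certainty, and let $v$ activate $N$ others. Give $u$ and $v$ the parameters $(a,b)=(1,0)$, give $u'$ the parameters $(0,1)$, and give followers $(0,0)$. With unit costs and budget, the rule pays $u$ and reaches $N+3$ users, while paying $v$ reaches $2N+3$. Our proofs do not use that theorem.

The closest algorithmic results are parameterized approximation schemes for structured objectives. These include coverage with bounded VC dimension (Badanidiyuru et al. 2012), bounded frequency (Skowron and Faliszewski 2017), or no large biclique (Jain et al. 2023), and submodular functions satisfying separability conditions (Skowron 2017). Our shortlist follows the exchange argument of Skowron and Faliszewski. For coverage functions, organic adoption suppresses high-frequency elements, so their argument essentially gives the unit-cost case of Theorem 2. General submodular functions have no frequency to bound, and Lemma 2 supplies the replacement.

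The proof of Lemma 2 adapts the entropic proof of the level-one inequality by Impagliazzo et al. (2014). Replacing an unknown optimum block by block from guessed samples comes from work on dense problems (Goldreich et al. 1998, Arora et al. 1999). Our instances are not dense, so the algorithm must also find a set of users on which such sampling works. Theorem 3 uses random separation (Cai et al. 2006).

## 3. Mathematical Model and Problem Formulation

Let $V$ be a set of $n\ge2$ users. The influence function $\sigma:2^V\to[0,1]$ gives the expected fraction of the network reached from a seed set. We assume only that it is monotone and submodular. A call on $S$ returns an independent random number in $[0,1]$ with mean $\sigma(S)$, such as the result of one simulated cascade.

An incentive $x_v\in[0,1]$ costs $w_vx_v$, where $w_v>0$. User $v$ then becomes a seed independently with probability $f_v(x_v)$. The curve $f_v$ is nondecreasing and right-continuous, and $b_v=f_v(0)$ is the baseline. Evaluating $f_v$, finding the least incentive that reaches a given probability, and arithmetic each take unit time.

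**Definition 1 (Plan).** The plan associated with incentives $x$ is the vector $z$ with
$$z_v=\frac{f_v(x_v)-b_v}{1-b_v},$$
where $z_v=0$ if $b_v=1$. Its *cost* is $\sum_v w_vx_v$, and its *size* is $|z|=\sum_v z_v$. It has *uplift at most $\Lambda$* if $f_v(x_v)\le\Lambda b_v$ for all $v$, which implies $z\le\Lambda b$.

The size is at most the number of paid users. If all $b_v\le1/2$, it is also at most twice the expected number of additional seeds. If all $b_v\ge\beta$, every plan has uplift at most $1/\beta$.

Let $R(z)$ contain each $v$ independently with probability $z_v$, and let $B$ be an independent copy of $R(b)$. The seed set has the law of $B\cup R(z)$.

**Definition 2 (Lift).** Put $G(S)=\mathbb E[\sigma(B\cup S)-\sigma(B)]$. The lift of a plan is the multilinear extension $G(z)=\mathbb E\,G(R(z))$.

The set function $G$ is monotone and submodular, with $G(\emptyset)=0$. Total influence is $G(z)$ plus a nonnegative constant. By Hoeffding's inequality, values and partial derivatives of $G$ can be estimated within $\xi$, with failure probability $\delta$, from $O(\xi^{-2}\log(2/\delta))$ calls.

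**Problem 1 (BGFIM for Lift).** Given a budget $K$, maximize $G(z)$ over plans of cost at most $K$.

Throughout, $k\ge1$ is an integer, $\Lambda\ge2$, $\varepsilon,\eta\in(0,1/2]$, and $L=\ln(e/\eta)$. We write $z(A)=\sum_{v\in A}z_v$, and $z|_A$ for $z$ with the coordinates outside $A$ set to zero.

We replace each curve by a finite *menu*. For each multiple of $\eta/n$ that $z_v$ can reach or exceed, the menu contains the least incentive that does so. Rounding a plan down to the menus lowers each coordinate by at most $\eta/n$ and raises no incentive. It therefore loses at most $\eta$ in lift and preserves all upper bounds on cost, size, uplift, and the number of paid users.

## 4. Approximation Scheme with Provable Guarantees

We first examine the structure of lift. Write $g_v=G(\{v\})$ for the individual lift of $v$, and define its *overlap* with a plan $y$ by
$$d_v(y)=g_v-\partial_vG(y).$$
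Call $u\ge0$ *$\alpha$-flat* if $|u|-\max_vu_v\le\alpha$. Lift is nearly linear in flat directions.

**Lemma 1 (Linearization).** Let $y,u\ge0$ and $y+u\le\mathbf 1$.

(a) We have $0\le\nabla G(y+u)\le\nabla G(y)\le g$. Moreover, $G(y+u)-G(y)$ is at most both $\langle\nabla G(y),u\rangle$ and $G(u)$.

(b) If $u$ is $\alpha$-flat and its support is disjoint from that of $y$, then $G(y+u)-G(y)\ge(1-\alpha)\langle\nabla G(y),u\rangle$.

(c) If $|z|\le k$, then $\langle g,z\rangle\le4kG(z)$.

*Proof.* Part (a) is standard for multilinear extensions (Calinescu et al. 2011).

For (b), add the coordinates of $u$ one at a time, with the largest last. When $v$ is added, the part $u'$ already added has size at most $\alpha$. Thus $R(u')$ is empty with probability at least $1-\alpha$. Since marginals are nonnegative, $\partial_vG(y+u')\ge(1-\alpha)\partial_vG(y)$. Multiply by $u_v$ and sum.

For (c), apply (b) to $y=0$ and the $\frac12$-flat vector $z/(2k)$, and use monotonicity. ∎

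The next inequality explains why baselines help.

**Lemma 2 (Organic Adoption Limits Overlap).** If $G(y)\le A$ and $A\ge\eta$, then $0\le d_v(y)\le A$ for every $v$, and
$$\sum_{v\in V}b_v\,d_v(y)^2\le2A^2L.$$

*Proof.* Let $h(S)=\mathbb E[\sigma(S\cup R(y))-\sigma(S)]\in[0,1]$, so that $\mathbb E\,h(B)=G(y)$. For each $v$,
$$0\le\mathbb E\,h(B\cup\{v\})=G(y)+(1-y_v)\partial_vG(y)-g_v\le G(y)-d_v(y).\tag{1}$$
Together with Lemma 1(a), this proves the first claim and settles the case $G(y)=0$.

Otherwise, let $P$ be the law of $B$, and define the probability distribution $\mu(S)=P(S)h(S)/G(y)$. Since $h\le1$, its relative entropy satisfies $\mathrm{KL}(\mu\|P)\le\ln(1/G(y))$. By (1), the probability $\mu_v$ that $v\in S$ under $\mu$ satisfies
$$\mu_v=\frac{b_v\,\mathbb E\,h(B\cup\{v\})}{G(y)}\le b_v\Big(1-\frac{d_v(y)}{G(y)}\Big).$$

Because $P$ is a product measure, $\mathrm{KL}(\mu\|P)$ is at least the sum of the relative entropies of the marginals. For $\mu_v\le b_v$ and $b_v>0$, the Bernoulli relative entropy is at least $(b_v-\mu_v)^2/(2b_v)$. Hence
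$$\sum_vb_vd_v(y)^2\le2G(y)^2\ln(1/G(y)).$$
The function $s^2\ln(e/s)$ increases on $(0,1]$. Evaluating it at $\min(A,1)\ge\eta$ finishes the proof. ∎

So the users who overlap substantially with a given plan have small total baseline, however large the network is. The algorithm also needs a knapsack routine.

**Lemma 3 (Cheapest Flat Plan).** Given $U\subseteq V$, weights $\hat\gamma\in[0,1]^U$, a target $\lambda\ge0$, and $\alpha,\xi>0$, suppose that some $\alpha$-flat menu plan $u^*$ on $U$ has $\langle\hat\gamma,u^*\rangle\ge\lambda$. In time $\mathrm{poly}(n,1/\eta,1/\xi)$, one can find a $2\alpha$-flat menu plan $u$ on $U$ that costs no more than $u^*$ and has $\langle\hat\gamma,u\rangle\ge\lambda-\xi$.

*Proof.* Try each user as the exempt one. Round the other users' values $u_v$ down to multiples of $\alpha/n$, and round all gains $\hat\gamma_vu_v$ down to multiples of $\xi/n$. Dynamic programming over the two rounded totals finds the cheapest plan whose non-exempt total is at most $\alpha$ and whose total gain is at least $\lambda-\xi$. The plan $u^*$ qualifies when its largest coordinate is exempt. Every qualifying plan is $2\alpha$-flat and has the required gain. ∎

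Set
$$\alpha=\frac{\varepsilon}{64k},\qquad m=\Big\lceil\frac{2k^2}{\alpha^2}\Big\rceil,\qquad \tau=\frac{\varepsilon}{100m},\qquad J=\Big\lceil\frac{16k}{\varepsilon}\Big\rceil,$$
$$r=\Big\lceil\tau^{-2}\ln\frac{640\Lambda L}{\tau^3}\Big\rceil,\qquad H=\frac{1000Jmr^2L}{\tau^2}.$$

**Algorithm 1 (One Trial at Scale $\ell$).**

1. Delete all menu options with $u_v>\Lambda b_v$. Assign users independently and uniformly to blocks $V_1,\dots,V_m$. Set $C=\emptyset$.
2. Perform $J$ rounds. At the start of each round, stop if $b(C)>H$, and otherwise set $y=0$. For $t=1,\dots,m$:
   - **Sample.** Draw independent sets $S_1,\dots,S_r\subseteq C$, each containing each $v\in C$ independently with probability $b_v/(2H)$.
   - **Estimate.** Let $D_v=\frac1r\sum_{a=1}^r d_v(y\vee\mathbf 1_{S_a})$ for $v\in V_t$. Compute estimates $\hat D_v$ of $D_v$ and $\hat\gamma_v\in[0,1]$ of $g_v-D_v$. Use enough calls that all errors are at most $\tau\ell$ with probability at least $1/2$.
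   - **Mark.** Let $N_t=\{v\in V_t:\hat D_v>2\tau\ell\}$.
   - **Allocate.** Choose $\lambda$ uniformly among the multiples of $\tau\ell$ in $[0,9k\ell]$. Apply Lemma 3 on $V_t$ with $\xi=\tau\ell$, taking $u=0$ if no plan is found. Set $y\leftarrow y+u$ and record $y$.

   At the end of the round, add $N_1,\dots,N_m$ to $C$.

**Algorithm Description.** Each round tries to replace an unknown benchmark, one block at a time, by a plan that is no more expensive. The *core* $C$ has small total baseline, so the benchmark's behavior on $C$ can be guessed by sampling. Outside $C$, the analysis values the benchmark optimistically at its individual lifts. Users for whom this value is too high are marked and join the core. The benchmark has size at most $k$, so in some round little of it is newly marked, and that round succeeds.

The full algorithm runs independent trials at each scale $\ell\in\{\eta,2\eta,4\eta,\dots\}\cap(0,1]$. Among the zero plan and the recorded plans of cost at most $K$, it returns the one with the largest estimated lift.

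**Theorem 1 (Approximation Scheme).** In the model of Section 3, there is a randomized algorithm with running time
$$\exp\!\big((k/\varepsilon)^{O(1)}\log^2\Lambda\big)\cdot\mathrm{poly}(n,1/\eta)$$
that returns a plan $y$ of cost at most $K$. For any plan $z$ of cost at most $K$, size at most $k$, and uplift at most $\Lambda$, with probability at least $2/3$,
$$G(y)\ge(1-\varepsilon)G(z)-\eta.$$

*Proof.* We allow an additive error of $4\eta$ and rescale $\eta$ afterwards. Round $z$ to the menus. If $G(z)<\eta$, any plan suffices. Otherwise, consider the scale with $\ell\le G(z)<2\ell$. Lemma 1(c) gives $\langle g,z\rangle\le8k\ell$. Call a trial *successful* if it records a plan that costs no more than $z$ and has lift at least $(1-\varepsilon)G(z)$.

**Step 1: The blocks are flat.** Let $z^t=z|_{V_t}$. If $z^t$ is not $\alpha$-flat, then
$$\sum_{i\ne j\in V_t}z_iz_j\ge|z^t|\big(|z^t|-\max_v z^t_v\big)>\alpha^2.$$
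Summed over $t$, the left side has expectation at most $k^2/m\le\alpha^2/2$. So all $z^t$ are $\alpha$-flat with probability at least $1/2$. Fix such a partition.

**Step 2: Representative samples.** Consider iteration $t$ of a round, and condition on a past in which $b(C)\le H$ and $G(y)<2\ell$. Write $V_{>t}=V_{t+1}\cup\dots\cup V_m$, and define
$$p=y+z|_{C\cap V_{>t}},\qquad d_v=d_v(p),\qquad \gamma=\nabla G(p)=g-d.$$
Then $G(p)\le4\ell$. Call $v\in V_t$ *atypical* if $|D_v-d_v|>\tau g_v$. Call the samples *representative* if

- (R1) $\sum_a|S_a|\le10rk$;
- (R2) $\sum_aG(S_a)\le20r\ell$;
- (R3) the sum of $z_vg_v$ over atypical $v$ is at most $\tau\ell$;
- (R4) the sum of $\Lambda b_v$ over atypical $v$ with $d_v>\tau\ell$ is at most $\tau$.

Suppose first that the $S_a$ are drawn independently from the ideal law $R(z|_{C\cap V_{>t}})$. Since $y$ is supported on earlier blocks, $d_v(y\vee\mathbf 1_{S_a})$ has mean $d_v$. It also lies in $[0,g_v]$. By Hoeffding's inequality, each $v$ is atypical with probability at most
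$$2e^{-2r\tau^2}\le\frac{\tau^3}{320\Lambda L}.$$
Lemma 2 gives $b(\{v:d_v>\tau\ell\})\le32L/\tau^2$. Thus, in each of (R1)–(R4), the expectation of the sum is at most one tenth of its bound. By Markov's inequality, ideal samples are representative with probability at least $1/2$.

The ideal law gives a set $S\subseteq C$ probability at most $\prod_{v\in S}\Lambda b_v$. Since $b(C)\le H$, the algorithm draws it with probability at least $\frac12\prod_{v\in S}(b_v/2H)$. By (R1), the actual samples are therefore representative with probability at least $2^{-r-1}(2\Lambda H)^{-10rk}$.

Call the iteration *good* if the samples are representative, the estimates are accurate, and $\lambda$ is the largest multiple of $\tau\ell$ not exceeding $\langle\hat\gamma,z^t\rangle$. With accurate estimates, this inner product is at most $8k\ell+2\tau\ell\le9k\ell$. So the iteration is good with conditional probability at least
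$$q=2^{-r-2}(2\Lambda H)^{-10rk}\,\frac{\tau}{10k}.$$

**Step 3: Good iterations control cost and the core.** In a good iteration, Lemma 3 returns a plan $u$ that costs no more than $z^t$. As long as all iterations are good, every recorded plan therefore costs no more than $z$.

By (R2), $G(y\vee\mathbf 1_{S_a})\le22r\ell$ for every $a$. Lemma 2 and convexity of the square give $\sum_vb_vD_v^2\le968r^2\ell^2L$. Marked users have $D_v>\tau\ell$, so $b(N_t)\le H/(Jm)$. Thus the trial does not stop while its iterations are good.

If a sequence of good iterations ever produces $G(y)\ge2\ell$, the trial is already successful. Hence, with probability at least $q^{Jm}$, either the trial succeeds in this way, or all $Jm$ iterations are good and every recorded plan has lift below $2\ell$. Assume the latter.

**Step 4: The loss in one iteration.** We have $|u|,|z^t|\le2$. Lemma 1(b) also gives $\langle g,u\rangle\le2G(u)\le4\ell$.

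Split $V_t$ into three groups. Typical users have $d_v-D_v\le\tau g_v$. Atypical users with $d_v\le\tau\ell$ have $d_v-D_v\le\tau\ell$. The remaining users have $d_v\le4\ell$, and their total $u$-mass is at most $\tau$, by (R4) and $u\le\Lambda b$. Therefore
$$\langle d-D,u\rangle\le4\tau\ell+2\tau\ell+4\tau\ell=10\tau\ell.\tag{2}$$
For the benchmark, (R3) gives
$$\sum_{v\in V_t}z_v|d_v-D_v|\le e_t:=\tau\langle g,z^t\rangle+\tau\ell.\tag{3}$$

The choice of $\lambda$ and Lemma 3 give $\langle\hat\gamma,u\rangle\ge\langle\hat\gamma,z^t\rangle-2\tau\ell$. Replacing $\hat\gamma$ by $g-D$ on both sides costs at most $4\tau\ell$. With (2) and (3),
$$\langle\gamma,u\rangle\ge\langle\gamma,z^t\rangle-e_t-16\tau\ell.\tag{4}$$
Unmarked users have $D_v\le3\tau\ell$, and marked users have $d_v\le4\ell$. Using (3) again,
$$\langle d,z|_{V_t\setminus C}\rangle\le6\tau\ell+e_t+4\ell\,z(N_t\setminus C).\tag{5}$$

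**Step 5: Some round succeeds.** Within a round, let $y_t$ be the plan after iteration $t$, and define
$$\Phi_t=G\big(y_t+z|_{C\cap V_{>t}}\big)+\langle g,z|_{V_{>t}\setminus C}\rangle.$$
Then $\Phi_0\ge G(z)$ by Lemma 1(a), and $\Phi_m=G(y_m)$. Apply Lemma 1(a) to $G(p+z|_{C\cap V_t})$ and Lemma 1(b) to $G(p+u)$. Together with (4) and (5), this gives
$$\begin{aligned}
\Phi_{t-1}-\Phi_t&\le\langle\gamma,z^t\rangle+\langle d,z|_{V_t\setminus C}\rangle-(1-2\alpha)\langle\gamma,u\rangle\\
&\le2(\alpha+\tau)\langle g,z^t\rangle+24\tau\ell+4\ell\,z(N_t\setminus C).
\end{aligned}$$

Let $C'$ be the core at the end of the round. Summing over $t$,
$$G(z)-G(y_m)\le\big(16(\alpha+\tau)k+24m\tau+4z(C'\setminus C)\big)\ell.$$
The sets $C'\setminus C$ from different rounds are disjoint, so some round has $z(C'\setminus C)\le k/J$. Since $\tau\le\alpha$, the loss in that round is at most $(0.5+0.24+0.25)\varepsilon\ell\le\varepsilon G(z)$.

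A trial is thus successful with probability at least $q^{Jm}/2$. Run $\lceil6q^{-Jm}\rceil$ trials per scale, and estimate all recorded lifts within $\eta$ with total failure probability at most $1/10$. With probability at least $2/3$, some trial succeeds and the final selection loses at most $2\eta$.

**Time Complexity.** A trial takes time polynomial in $n$, $1/\eta$, $k/\varepsilon$, and $\log\Lambda$. The logarithm of the number of trials is at most $W\ln^2(\Lambda L)$, where $W=(k/\varepsilon)^{O(1)}$. Since $\ln^2L\le3\sqrt L$,
$$W\ln^2(\Lambda L)\le2W\ln^2\Lambda+6W\sqrt L\le2W\ln^2\Lambda+9W^2+L.$$
As $e^L=e/\eta$, the stated bound follows. ∎

## 5. Shortlists, Dictionaries, and Budget Selection

### 5.1 Shortlists

Managers often screen influencers by individual performance before choosing a combination. Without baselines, this can fail badly, since all screened users may share one audience. With baselines bounded below, screening by individual lift is nearly lossless.

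**Theorem 2 (Shortlisting).** Suppose that $b_v\ge\beta>0$ for all $v$. Against plans of cost at most $K$ that pay at most $k$ users, the guarantee of Theorem 1 is attainable in time $(k/(\beta\varepsilon))^{O(k)}\,\mathrm{poly}(n,1/\eta)$. Moreover, the
$$M=k+\big\lceil128k^2L/(\beta\varepsilon^2)\big\rceil$$
users with the largest $g_v$ contain a set $S$ with $|S|\le k$ and $G(S)\ge(1-\varepsilon)\max_{|O|\le k}G(O)-\eta$.

*Proof.* As before, take a menu plan $z$ with $\ell\le G(z)<2\ell$. Put $\theta=\varepsilon\ell/(4k)$, and compute $\hat g_v\ge0$ within $\theta$ of $g_v$. For each integer $1\le j\le8k/\varepsilon+1$, the *$j$-th offer* of $v$ is its cheapest menu option with $u_v\hat g_v\ge j\theta$, if there is one. List $j$ contains the $M$ cheapest $j$-th offers, or all of them if there are fewer. The algorithm evaluates every affordable plan made of at most $k$ listed offers from distinct users.

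For each user paid by $z$, let $j_v=\lfloor z_v\hat g_v/\theta\rfloor$. Drop $v$ if $j_v=0$. If its $j_v$-th offer is on list $j_v$, give it that offer. Either change loses at most $2\theta$ by Lemma 1(a) and raises no cost. Remove each of the remaining paid users, losing at most $z_vg_v$ for each, and call the result $y$.

Now process the removed users one at a time. If $G(y)\ge2\ell$, we are done. Otherwise, list $j_v$ holds $M$ offers that cost no more than $v$ did. At least $M-k$ of them belong to users not paid by $y$. By Lemma 2, one such user $v'$ satisfies
$$d_{v'}(y)^2\le\frac{8\ell^2L}{\beta(M-k)}\le\theta^2.$$
Adding its offer to $y$ gains at least $j_v\theta-2\theta\ge z_vg_v-4\theta$. The total loss is at most $4k\theta=\varepsilon\ell$.

Over all scales, there are $(kL/(\beta\varepsilon))^{O(k)}$ candidate plans. The inequality $L^j\le j!\,e^L$ gives the running time. For the last claim, take $\hat g=g$, give each user the single paid option $z_v=1$ at unit cost, and break ties by larger $g_v$. Every list then lies within the top $M$ users. ∎

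For affine curves, $G$ is convex along a cost-preserving transfer between two partly paid users, because its mixed second derivatives are nonpositive and its pure ones vanish. Some optimal plan therefore has at most one partly paid user. So when all $b_v\ge\beta$, Theorem 2 applies to the unrestricted BGFIM optimum with $k=\lfloor K/\min_vw_v\rfloor+1$.

### 5.2 An Influence Dictionary for Changing Costs

The dictionary of Umrawal et al. (2026) stores one greedy sequence, which depends on the costs $w_v$. The following dictionary depends on neither the costs nor the response curves above their baselines.

**Theorem 3 (Dictionary).** Suppose that $b_v\ge\beta>0$ for all $v$. In time $(k/(\varepsilon\beta^k))^{O(k)}\,\mathrm{poly}(n,1/\eta)$, one can compute $(kL/(\varepsilon\beta^k))^{O(k)}\log n$ pairs of vectors $(s,c)$ with the following property. With probability at least $2/3$, all $z\in[0,1]^V$ with at most $k$ nonzero coordinates satisfy
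$$\Big|\max_{(s,c)}\sum_vs_v\min(z_v,c_v)-G(z)\Big|\le\varepsilon G(z)+\eta.$$

*Proof.* Order the users, and let $z_{<i}$ be the restriction of $z$ to users before $i$. Put $\theta=\varepsilon\beta^k/k^2$ and $A_i=\max(g_i,\eta)$. For $j\ne i$, let $\kappa_{ij}=g_i+g_j-G(\{i,j\})=d_j(\mathbf 1_{\{i\}})$. Estimates with error below $\theta\eta/5$ yield sets $\Gamma_i$ with
$$\{j:\kappa_{ij}>2\theta A_i\}\subseteq\Gamma_i\subseteq\{j:\kappa_{ij}>\theta A_i\}.$$
By Lemma 2, $|\Gamma_i|\le\Delta:=2L/(\beta\theta^2)$.

The number $\kappa_{ij}$ is the expectation at $B$ of the negated second difference of $\sigma$, which is nonnegative. For $|T|\le k$, the set $B\cup T$ has the law of $B$ conditioned on an event of probability at least $\beta^k$. Hence, at every $y$ with at most $k$ nonzero coordinates,
$$0\le-\partial_i\partial_jG(y)\le\beta^{-k}\kappa_{ij}.\tag{6}$$

Let $Q=\lceil k^2/\varepsilon\rceil$. To generate one pair, choose the $c_v$ independently. With probability $1/(2k\Delta)$, take $c_v$ uniform on $\{1/Q,\dots,1\}$, and otherwise take $c_v=0$. Set $s_i=\partial_iG(c_{<i}|_{\Gamma_i})$.

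For the upper bound, let $y=z\wedge c$. By (6) and Lemma 1(a), $\partial_iG(y_{<i})\ge s_i-2\varepsilon A_i/k$. Each $y_ig_i$ is at most $G(z)$, so
$$G(z)\ge G(y)=\sum_iy_i\,\partial_iG(y_{<i})\ge\langle s,y\rangle-2\varepsilon(G(z)+\eta).$$

For the lower bound, round $z$ up to multiples of $1/Q$, obtaining $z^+$. With probability at least $\frac12(2k\Delta Q)^{-k}$, the vector $c$ agrees with $z^+$ on the support of $z$ and on every $\Gamma_i$ with $z_i>0$. Since $|\partial_i\partial_jG|\le g_i$, each $i$ in the support then satisfies
$$s_i\ge\partial_iG(z^+_{<i})\ge\partial_iG(z_{<i})-kg_i/Q.$$
The score of $z$ is then at least $(1-k^2/Q)G(z)\ge(1-\varepsilon)G(z)$.

There are at most $(nQ+1)^k$ vectors $z^+$. Hence $O((2k\Delta Q)^kk\log(nQ))$ independent pairs cover all of them with probability at least $9/10$. Estimate each $s_i$ within $\eta/k$, and rescale $\varepsilon$ and $\eta$ by constants. The running time follows as in Theorem 2. ∎

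After this preprocessing, a problem over such plans reduces, up to the stated error, to one separable maximization per pair. This holds for any costs and side constraints, and no further simulation is needed.

### 5.3 Profit-Optimized Budget Selection

The plans recorded by Algorithm 1 do not depend on $K$. Suppose that a unit of lift earns revenue $\pi\ge0$, and select the recorded plan with the largest estimated profit. Fix any plan $z$ of size at most $k$ and uplift at most $\Lambda$. The proof of Theorem 1 shows that, with probability at least $2/3$, the selected plan earns at least
$$(1-\varepsilon)\,\pi G(z)-\mathrm{cost}(z)-\pi\eta.$$
Unlike ternary search, this does not require profit to be unimodal in the budget.

## 6. Limits on Running Time

**Theorem 4 (Lower Bounds).** Both statements hold for affine curves, unit costs, and a common baseline $\beta$.

(a) Fix $\delta\in(0,1/10]$. For all sufficiently small $\beta$ and all $k$, there are instances with budget $k$, at most $k/\beta$ users, and optimal lift at least $4/5$ on which attaining ratio $1-1/e+4\delta$ with probability $2/3$ requires $\beta^{-\delta k/4}$ exact value queries to $\sigma$.

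(b) Assume randomized ETH. There is a constant $\varepsilon_0>0$ such that, for every $\delta>0$, no algorithm attains the guarantee of Theorem 1 with $k=1$ and $\varepsilon=\eta=\varepsilon_0$ in time $\exp((\log\Lambda)^{2-\delta})\,\mathrm{poly}(n)$. This holds for explicitly given submodular $\sigma$.

*Proof.* (a) We use a planted instance in the style of Nemhauser and Wolsey (1978) and Vondrák (2013). Let $n=\lfloor\delta k/\beta\rfloor$ and $f_v(x)=\beta+(1-\beta)x$. Let $\varphi(\rho)=e^{-\rho}$ on $[0,\delta]$, and $\varphi(\rho)=e^{-\delta}(1+\delta-\rho)$ on $[\delta,1]$. For a uniformly random $k$-set $O$, define
$$\sigma_O(S)=1-\max\{\delta,\ \varphi(|S\cap O|/k)\,e^{-|S\setminus O|/k}\},\qquad \sigma_0(S)=1-\max\{\delta,\ e^{-|S|/k}\}.$$
The two factors in $\sigma_O$ are positive, decreasing, convex functions of disjoint counts. So $\sigma_O$ is a truncation of a monotone submodular function and is itself monotone submodular.

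We have $\sigma_O(O)=1-\delta$ and $\mathbb E\,\sigma_O(B)\le\beta n/k\le\delta$. The optimal lift is therefore at least $1-2\delta$.

Since $\varphi(\rho)\le e^{-\rho}$, the two functions differ at $S$ only if $|S|<k\ln(1/\delta)$ and $|S\cap O|>\delta k$. For fixed $S$ and small $\beta$, this has probability at most
$$2^k\big(k\ln(1/\delta)/n\big)^{\delta k}\le\beta^{\delta k/2}.$$

Fix the random bits of an algorithm that makes at most $Q$ queries, and run it on $\sigma_0$ to obtain a plan $z$. Except with probability $Q\beta^{\delta k/2}$, it behaves identically on $\sigma_O$. Jensen's inequality gives $\mathbb E\,\sigma_0(R(z))\le1-1/e$. By Markov's inequality, except with probability $\beta^{\delta k/2}/\delta$ over $O$,
$$G(z)\le\mathbb E\,\sigma_O(R(z))\le1-1/e+\delta<(1-1/e+4\delta)(1-2\delta).$$
Success therefore requires $(Q+1/\delta)\beta^{\delta k/2}\ge2/3$, which gives the claim for small $\beta$.

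(b) Braverman et al. (2017) prove that, for some constant $\varepsilon_1>0$, the following task requires time $n^{\tilde\Omega(\log n)}$ under ETH. Given an $n$-vertex graph and $s$, distinguish the case that it has an $s$-clique from the case that all its $s$-vertex subgraphs have density at most $1-\varepsilon_1$. Their reduction gives the same bound for randomized algorithms under randomized ETH.

Take the vertices as users. Let $6\sigma(S)$ be $0$ on the empty set, $3$ on singletons, $5$ on nonadjacent pairs, and $6$ on all other sets. Its marginals at sets of size $0$, $1$, and $2$ lie in $\{3\}$, $\{2,3\}$, and $\{0,1\}$, and they vanish afterwards. So $\sigma$ is monotone submodular.

Set $\beta=n^{-2}$, $f_v(x)=\beta+(1-\beta)x/s$, and $K=s$. Every feasible plan has size at most $1$ and uplift at most $\Lambda=n^2$. Its lift is within $1/n$ of $\mathbb E\,\sigma(R(z))$.

By the transfer argument of Section 5.1, this expectation is maximized by fully paying exactly $s$ users. It then equals a computable function of $s$ plus $P_s/6$ times the density of those users, where
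$$P_s=\Pr[\mathrm{Bin}(s,1/s)=2]\ge\frac1{2e}.$$
The optimal lifts in the two cases thus differ by at least $\varepsilon_1/(12e)-2/n$. With $\varepsilon_0=\varepsilon_1/200$, estimating the lift of the returned plan distinguishes the cases. The assumed running time would contradict the cited bound. ∎

## 7. Conclusion

### 7.1 Summary

Organic adoption bounds the overlap between a campaign and the rest of the network. For benchmarks of bounded size and bounded uplift, this replaces the $1-1/e$ guarantee by an approximation scheme that covers every monotone submodular influence function and nonlinear response curves.

### 7.2 Limitations

The schemes take time exponential in a power of $k$, and the constants in Theorem 1 are far from practical. We report no experiments. Bounded uplift excludes benchmarks that activate users with zero baseline. The lower bounds use general submodular functions and are not claimed for independent cascades.

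### 7.3 Future Steps

For fixed small $\beta$ and fixed $\varepsilon$, Theorems 2 and 4 leave a gap between $2^{O(k\log k)}$ and $2^{\Omega(k)}$. It also remains to determine whether similar guarantees hold when response curves must be learned during the campaign.

## References

Arora S, Karger D, Karpinski M (1999) Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. System Sci.* 58(1).

Badanidiyuru A, Kleinberg R, Lee H (2012) Approximating low-dimensional coverage problems. *SoCG*.

Bhimaraju A, Robson EW, Varshney LR, Umrawal AK (2024) Fractional budget allocation for influence maximization under general marketing strategies. *CIKM*.

Braverman M, Ko YK, Rubinstein A, Weinstein O (2017) ETH hardness for densest-$k$-subgraph with perfect completeness. *SODA*.

Cai L, Chan SM, Chan SO (2006) Random separation: A new method for solving fixed-cardinality optimization problems. *IWPEC*.

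Calinescu G, Chekuri C, Pál M, Vondrák J (2011) Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40(6).

Chen W, Wu R, Yu Z (2020) Scalable lattice influence maximization. *IEEE Trans. Comput. Social Systems* 7(4).

Feige U (1998) A threshold of $\ln n$ for approximating set cover. *J. ACM* 45(4).

Goldreich O, Goldwasser S, Ron D (1998) Property testing and its connection to learning and approximation. *J. ACM* 45(4).

Impagliazzo R, Moore C, Russell A (2014) An entropic proof of Chang's inequality. *SIAM J. Discrete Math.* 28(1).

Jain P, Kanesh L, Panolan F, Saha S, Sahu A, Saurabh S, Upasana A (2023) Parameterized approximation scheme for biclique-free Max $k$-Weight SAT and Max Coverage. *SODA*.

Kempe D, Kleinberg J, Tardos É (2003) Maximizing the spread of influence through a social network. *KDD*.

Manurangsi P (2020) Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems. *SODA*.

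Mossel E, Roch S (2010) Submodularity of influence in social networks: From local to global. *SIAM J. Comput.* 39(6).

Nemhauser GL, Wolsey LA (1978) Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.* 3(3).

Skowron P (2017) FPT approximation schemes for maximizing submodular functions. *Inform. Comput.* 257.

Skowron P, Faliszewski P (2017) Chamberlin–Courant rule with approval ballots: Approximating the MaxCover problem with bounded frequencies in FPT time. *J. Artificial Intelligence Res.* 60.

Sun L, Chen A, Yu PS, Chen W (2020) Influence maximization with spontaneous user adoption. *WSDM*.

Umrawal AK, Bhimaraju A, Robson EW, Varshney LR (2026) Optimizing marketing budgets for social influence: A generalized fractional incentives framework. arXiv preprint.

Vondrák J (2013) Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42(1).

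Yang Y, Mao X, Pei J, He X (2016) Continuous influence maximization: What discounts should we offer to social network users? *SIGMOD*.

Zhang Z (2026) Budget-independent influence maximization in nearly linear time. arXiv:2609.23604.
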